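# Sharp Sample Schedules for the Gradient Flow of Gaussian Semi-Implicit Variational Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

The sample schedules under which semi-implicit variational inference (SIVI) reaches the exact posterior are determined, for the gradient flow of its surrogate evidence lower bound with an unrestricted generator and a Gaussian conditional whose shared variance is learned. Suppose $K_t$ extra mixing samples are used at time $t$. Consider twice differentiable posteriors that have lighter-than-Gaussian tails and satisfy mild growth conditions. The flow converges to every such posterior, from every compactly supported mixing distribution of finite entropy, if and only if

$$\liminf_{t\to\infty}\frac1{\log t}\int_0^t\frac{ds}{K_s+1}=0 .$$

The posterior may be multimodal, and no noise is injected. With an extra logarithmic factor in the condition, convergence extends to Gaussian and exponential tails, so $K_t=\lfloor t^a\rfloor$ recovers all these posteriors exactly when $a>1$. The threshold comes from an identity showing that a finite $K$ continually drains entropy from the mixing distribution. Under sublinear schedules, SIVI can collapse to ordinary Gaussian variational inference even though its bound is asymptotically exact.

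## 1. Introduction

Variational inference (VI) approximates a posterior by maximizing the evidence lower bound (ELBO) over a family of distributions. Its accuracy depends on whether the family contains a good approximation, and on whether the optimizer finds it. Enlarging the family helps with the first question but usually makes the second harder.

Semi-implicit VI (SIVI), due to Yin & Zhou (2018), draws the parameter of an explicit distribution from a neural generator. The resulting density is intractable, so SIVI climbs a surrogate ELBO built from $K$ additional draws of the generator. Yin and Zhou show that the choice $K=0$ favors a point-mass mixing distribution. They argue that $K\ge1$ counteracts this degeneracy, and prove that the surrogate tends to the ELBO as $K\to\infty$. Their algorithm therefore uses a nondecreasing schedule $K_t$, whose growth is left unspecified.

The purpose of SIVI is to match the accuracy of Markov chain Monte Carlo by gradient ascent. Existing theory does not say when this happens. It concerns either global maximizers of the surrogate (Plummer, 2025) or the dynamics of other objectives, for which it gives stationarity or assumes a gradient-dominance inequality (Cheng et al., 2024; Lim & Johansen, 2024; Wang et al., 2026). It leaves open whether $K_t\to\infty$ is enough.

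We answer this question for the gradient flow of the surrogate, with the generator trained in function space and a Gaussian conditional whose shared variance is learned. There are three contributions:

1. An exact balance law shows that training loses mixing entropy at a rate of at least a constant times $1/(K_t+1)$.
2. If $K_t$ grows too slowly, a nondegenerate isotropic solution of ordinary Gaussian VI attracts all nearby initializations. This also occurs for a class of finite networks.
3. A run that misses the posterior must lose entropy at least logarithmically in time. This gives global convergence for fast schedules, and a necessary and sufficient condition on the schedule for light-tailed posteriors.

The results concern continuous time and exact expectations, and they give no convergence rate.

## 2. Gradient Flow of SIVI

Let $p=e^{-V}$ be the posterior density on $\mathbb R^d$, and let $\mathcal Z$ be the evidence. The variational distribution is

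$$z\sim q(z\,|\,\psi)=\mathcal N(z;\psi,\sigma^2I),\qquad \psi=T(\epsilon),$$

where $\epsilon$ is noise and the generator $T$ need not be invertible. We write $\mu$ for the law of $\psi$ and $h$ for the density of $z$. Differential entropy is denoted by $H$, and Fisher information by $J(f)=\int|\nabla f|^2/f$.

### 2.1. Surrogate ELBO and Its Gradient

Put $N=K+1$. Draw $\psi_0,\dots,\psi_K$ independently from $\mu$, draw $\xi\sim\mathcal N(0,I)$, and set

$$z=\psi_0+\sigma\xi,\qquad q_k=q(\cdot\,|\,\psi_k),\qquad \tilde h=\frac1N\sum_{k=0}^Kq_k,\qquad w_k=\frac{q_k(z)}{N\tilde h(z)} .$$

With $\ell=\log(\tilde h/p)$, the gap between the log evidence and the surrogate ELBO $\underline{\mathcal L}_K$ is

$$G=\log\mathcal Z-\underline{\mathcal L}_K=\mathbb E\,\ell(z)=\mathbb E\,\mathrm{KL}(\tilde h\|p)\ \ge\ \mathrm{KL}(h\|p).\tag{1}$$

It is nonincreasing in $K$ (Molchanov et al., 2019).

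As shown in Appendix A, the $L^2$ gradient of $G$ with respect to $T$ is $v\circ T$, where

$$v(\psi)=\mathbb E[\nabla\ell(z)\mid\psi_0=\psi],\qquad \partial_\sigma G=\sigma\,\mathbb E\Delta\ell(z)=\sigma\big(\mathbb E\Delta V(z)-\bar J\big),\tag{2}$$

and $\bar J=\mathbb EJ(\tilde h)$. A *schedule* is a nondecreasing map $t\mapsto K_t\in\{0,1,2,\dots\}$. For any ratio $\rho>0$ of the two learning rates, we study

$$\partial_tT_t(\epsilon)=-v_t(T_t(\epsilon)),\qquad \dot\sigma_t=-\rho\,\partial_\sigma G_t,\tag{3}$$

where both gradients use $K=K_t$. This is the continuous-time, function-space form of Algorithm 1 of Yin & Zhou (2018), with $t$ in the role of the accumulated step size. Define

$$\mathcal E_t=\mathbb E_{\mu_t}|v_t|^2+\rho(\partial_\sigma G_t)^2,\qquad \Lambda(t)=\int_0^t\frac{ds}{N_s}.$$

### 2.2. Posteriors and Initializations

Write $W(z)=z\cdot\nabla V(z)$. We call $p$ **regular** if $V\in C^2$, its Hessian grows at most polynomially, and

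$$\liminf_{|z|\to\infty}\frac{W(z)}{|z|}>0,\qquad \limsup_{|z|\to\infty}\frac{\lambda_{\max}(\nabla^2V(z))}{W(z)}\le0 .\tag{4}$$

A regular posterior is **light-tailed** if also $W(z)/|z|^2\to\infty$. These conditions constrain only the tails. Every $C^2$ convex potential with bounded Hessian gives a regular posterior, because it grows at least linearly and $W\ge V-V(0)$. Section 5 gives multimodal examples.

All initializations have bounded $T_0$ and $\sigma_0>0$. We call one **diffuse** if $\mu_0$ has a density of finite entropy. Constants $c,C>0$ may depend on $p$, $\rho$ and the initialization, but never on $t$.

**Lemma 1.** *For a regular posterior and any schedule, (3) has a unique solution for all $t\ge0$. The gap $G_t$ is nonincreasing, $\int_0^\infty\mathcal E_t\,dt\le G_0$, and*

$$cN_t^{-1/d}\le\sigma_t\le C,\qquad \mathbb E_{\mu_t}e^{c|\psi|}\le C .$$

*If $p$ is light-tailed and $\inf_t\sigma_t>0$, then $\sup_t\|T_t\|_\infty<\infty$.*

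## 3. Sample Schedules for SIVI

Our main result is the following.

**Theorem 1.** *Fix $d\ge1$, $\rho>0$ and a schedule.*

*(a) The flow (3) satisfies $\mathrm{KL}(h_t\|p)\to0$ for every light-tailed posterior and every diffuse initialization if and only if*

$$\liminf_{t\to\infty}\frac{\Lambda(t)}{\log t}=0.\tag{5}$$

*(b) It satisfies $\mathrm{KL}(h_t\|p)\to0$ for every regular posterior and every diffuse initialization if*

$$\liminf_{t\to\infty}\frac1{\log t}\int_0^t\frac{\log^d(eN_s)}{N_s}\,ds=0.\tag{6}$$

*Under (5) in case (a), and under (6) in case (b), the surrogate ELBO also converges to the log evidence.*

Condition (5) holds if $K_t/t\to\infty$ and fails if $K_t=O(t)$. Condition (6) holds if $K_t/(t\log^dt)\to\infty$.

Below we first derive a balance law for the entropy of the mixing distribution. We then show how slow schedules lead to degeneracy, and finally that a run with little entropy loss must reach the posterior. Proofs of the supporting results are in Appendix A.

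### 3.1. Entropy Balance

The surrogate evaluates $z$ under a mixture that includes the component that generated it. The weight $w_0$ of this component determines the entropy loss through

$$D_t=\sigma_t^{-2}\,\mathbb E\big[w_0|\xi|^2\big].$$

**Proposition 1** (Entropy balance). *For a regular posterior, a diffuse initialization and any schedule,*

$$H(\mu_t)-\frac1\rho\log\sigma_t=H(\mu_0)-\frac1\rho\log\sigma_0-\int_0^tD_s\,ds.\tag{7}$$

*Moreover, for every $R>0$ and a constant $C_d$ depending only on $d$,*

$$\frac{2d}{\pi N_t}\ \le\ \sigma_t^2D_t\ \le\ \frac{C_d(1+R/\sigma_t)^d}{N_t}+d\,\mu_t(|\psi|>R).\tag{8}$$

The potential $V$ does not appear in (7). By the heat equation, spreading the means and widening the conditional have the same infinitesimal effect on $h$, so the exact ELBO treats them alike. The surrogate prefers widening, and $D_t$ measures this preference. It is an average of quantities that SIVI already computes.

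### 3.2. Degeneracy

Since $\sigma_t$ is bounded above, Proposition 1 gives $H(\mu_t)\le C-c\Lambda(t)$. For bounded schedules this loss is linear in time.

**Corollary 1.** *Let the posterior be regular, the initialization diffuse and the schedule bounded. Then $H(\mu_t)\to-\infty$ at least linearly in $t$. Unless $p$ is an isotropic Gaussian, $h_t$ does not converge weakly to $p$.*

The degeneracy can be complete. Let $V_\sigma(\psi)=\mathbb EV(\psi+\sigma\xi)$, and let $g(m,\sigma)=\mathrm{KL}(\mathcal N(m,\sigma^2I)\|p)$ be the objective of ordinary VI. We say that a run *collapses to* $(m_*,\sigma_*)$ if $\|T_t-m_*\|_\infty\to0$ and $\sigma_t\to\sigma_*$.

**Proposition 2** (Global collapse). *Suppose $\alpha I\preceq\nabla^2V\preceq\beta I$ with $\alpha>0$, and let $K_t=K$ be constant with $K\beta<(K+1)\alpha$. Then every run collapses to the minimizer of $g$.*

Thus $K=1$ does not prevent degeneracy on any such posterior with condition number below two, in any dimension.

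To treat growing schedules, call $(m_*,\sigma_*)$ a **Gaussian solution** if

$$\nabla V_{\sigma_*}(m_*)=0,\qquad \nabla^2V_{\sigma_*}(m_*)=\sigma_*^{-2}I,\qquad \nabla^2g(m_*,\sigma_*)\succ0.\tag{9}$$

The first two conditions say that $\mathcal N(m_*,\sigma_*^2I)$ is stationary for full-covariance Gaussian VI (Opper & Archambeau, 2009). For convex $V$ they imply the third, because the second derivative of $g$ in direction $(a,s)$ is

$$\mathbb E\big[(a+s\xi)^\top\nabla^2V(m+\sigma\xi)(a+s\xi)\big]+ds^2/\sigma^2 .$$

Every log-concave regular posterior therefore has a Gaussian solution, in linear coordinates that make its best Gaussian approximation isotropic.

**Proposition 3** (Collapse under growing schedules). *Let a regular posterior have a Gaussian solution $(m_*,\sigma_*)$.*

*(a) Suppose $\Theta=\int_0^\infty e^{-\Lambda(t)/\sigma_*^2}dt<\infty$. There is $\delta>0$, depending on the schedule only through $\Theta$, such that every run with $\|T_0-m_*\|_\infty+|\sigma_0-\sigma_*|\le\delta$ collapses to $(m_*,\sigma_*)$.*

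*(b) Let $T=m+B\varphi_\theta(\epsilon)$ be a finite network, where $\theta\mapsto\varphi_\theta$ is $C^2$ into $L^\infty$, $\mathbb E\varphi_\theta=0$ for all $\theta$, and $\varphi_{\theta_0}$ has nonsingular covariance. Replace the first equation of (3) by gradient flow on $(m,B,\theta)$. If $K_t=o(t)$, every run started at $\theta_0$ with $(m_0,B_0,\sigma_0)$ close enough to $(m_*,0,\sigma_*)$ collapses to $(m_*,\sigma_*)$.*

Near a Gaussian solution, the surrogate contracts the mixing distribution at rate $1/(N_t\sigma_*^2)$. The forces that could make it non-Gaussian are of higher order in its spread. Under a slow schedule the spread disappears before they can act.

### 3.3. Global Convergence

A run that misses the posterior is subject to two restrictions. First, its variance stays away from zero.

**Proposition 4.** *For a regular posterior and any schedule, $\inf_t\sigma_t=0$ implies $G_t\to0$.*

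Second, it must lose a definite amount of entropy.

**Proposition 5.** *For a regular posterior, a diffuse initialization and any schedule, $G_t\not\to0$ implies*

$$\liminf_{t\to\infty}\frac1{\log t}\int_0^tD_s\,ds>0 .$$

The reason is that, away from the posterior, a small gradient confines $\mu_t$ near the critical set of a nonconstant analytic function. A polynomially small gradient confines it to a polynomially small volume.

*Proof of Theorem 1.* Suppose $G_t\not\to0$. By Proposition 4, $\inf_t\sigma_t>0$. Taking $R=c^{-1}\log(eN_t)$ in (8) and using the exponential moment in Lemma 1 gives $D_t\le C\log^d(eN_t)/N_t$. If $p$ is light-tailed, the supports are uniformly bounded, and a constant $R$ gives $D_t\le C/N_t$. Proposition 5 then contradicts (6) or (5), respectively. Hence $G_t\to0$, and $\mathrm{KL}(h_t\|p)\to0$ by (1).

Conversely, suppose the limit inferior in (5) is positive. Take $V(z)=|z|^4/s^4+\text{const}$, which is convex and light-tailed. Since $\nabla^2V_\sigma(0)=(4d+8)\sigma^2s^{-4}I$, it has a Gaussian solution with $m_*=0$ and $\sigma_*^4=s^4/(4d+8)$. Choose $s$ so that $\sigma_*^2$ is smaller than the limit inferior. Then $\Theta<\infty$. By Proposition 3(a), the run started from $\sigma_*$ and the uniform distribution on a small ball around the origin converges to $\mathcal N(0,\sigma_*^2I)\ne p$. ∎

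### 3.4. Learned Covariance Shape

The convergence results allow the conditional to learn correlations of bounded condition number. Use the parameterization $z=A_t(\psi+\sigma\xi)$, and run (3) with the potential $V(A_t\,\cdot)-\log|\det A_t|$.

**Corollary 2.** *Suppose $A_t$ is locally Lipschitz, stays in a compact set of invertible matrices, and satisfies $\langle\nabla_AG_t,\dot A_t\rangle\le0$ for almost every $t$. Then the sufficiency statements of Theorem 1 remain true.*

## 4. Related Work

The surrogate, its asymptotic exactness and its degeneracy at $K=0$ are due to Yin & Zhou (2018). Molchanov et al. (2019) establish (1) and monotonicity in $K$, and Sobolev & Vetrov (2019) generalize the bound. Plummer (2025) proves $\Gamma$-convergence of finite-$K$ objectives and consistency of their maximizers. Proposition 3 shows that such consistency need not carry over to training.

Other methods replace the surrogate (Titsias & Ruiz, 2019; Cheng et al., 2024; Pielok et al., 2025; Wang et al., 2026). The optimization guarantees of Cheng et al. and Wang et al. concern stationarity. Gradient methods for explicit Gaussian mixtures are developed by Lambert et al. (2022), Huix et al. (2024) and Petit-Talamon et al. (2025), with a descent lemma for fixed variance proved by Huix et al.

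The closest work is that of Lim & Johansen (2024), who formulate SIVI as a Euclidean–Wasserstein gradient flow. This is the geometry of (3), but there are two distinctions. *1)* They optimize the exact ELBO with an entropic regularizer, which adds diffusion, whereas we analyze the original finite-$K$ surrogate. *2)* They obtain exponential convergence by assuming a log-Sobolev inequality over the whole parameter space. Theorem 1 gives no rate, but assumes only smoothness and tail conditions on the posterior.

Several ideas have precedents elsewhere. The form of Theorem 1 resembles Hajek's (1988) criterion for cooling schedules. Identity (7) is akin to the balancedness laws of network training (Du et al., 2018), and the heat-equation relation behind it is familiar from the theory of Gaussian mixtures (Ho & Nguyen, 2016). Chizat & Bach (2018) use the persistence of a spread-out initialization to exclude suboptimal limits. The small-variance argument for Proposition 4 is in the spirit of blob methods (Carrillo et al., 2019).

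## 5. Examples

### 5.1. Multimodal Targets

Every finite mixture of nondegenerate Gaussians is regular. Indeed, $\nabla V$ is a weighted average of the component gradients, so $W\ge c|z|^2-C$. Also, $\nabla^2V$ is a weighted average of the component precisions minus a covariance matrix of at most quadratic growth.

With $K_t=\lfloor t^a\rfloor$ and $a>1$, the flow therefore recovers every mode with its correct mass, even from a diffuse initialization inside a single mode. Polynomial potentials whose leading homogeneous part is positive definite of degree at least four are light-tailed, however many wells they have. For them, $K_t/t\to\infty$ suffices.

### 5.2. Bayesian Logistic Regression

With design matrix $X\ne0$ and prior $\mathcal N(0,\alpha^{-1}I)$, the posterior is non-Gaussian and satisfies $\alpha I\preceq\nabla^2V\preceq\alpha I+X^\top X/4$. Use coordinates in which its best Gaussian approximation is isotropic, and let $K_t=\lfloor t^a\rfloor$.

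If $a>1$, every diffuse initialization leads to the exact posterior. If $0<a<1$, every initialization near the Gaussian approximation leads back to that approximation.

The failure is not confined to nearby initializations. Fix any initialization, and precede the schedule by a warm-up with $K=0$. By Proposition 2, a long enough warm-up enters the neighborhood in Proposition 3(a), so for $a<1$ the run collapses. For $a>1$, a diffuse initialization reaches the posterior after a warm-up of any length.

## 6. Conclusions

For the gradient flow of Gaussian SIVI with a learned shared variance, letting $K_t\to\infty$ does not guarantee that training finds the posterior. The quantity that decides is $\int_0^tds/(K_s+1)$, and for light-tailed posteriors the dividing scale is exactly $\log t$.

We do not know whether the logarithmic factor in (6) is needed. Convergence rates, stochastic updates, unrestricted or generator-dependent covariances, and positive results for finite networks also remain open.

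# Supplementary Material

## A. Proofs

We repeatedly use the exchangeability of $\psi_0,\dots,\psi_K$. Given the unordered sample, $z$ has density $\tilde h$. Given $z$ as well, the member of the sample that generated it has distribution $(w_k)$. Hence $\bar\psi=\sum_kw_k\psi_k$ is the conditional mean of $\psi_0$ given $z$ and the unordered sample.

Put $Q=\mathbb E|\psi_0-\bar\psi|^2$. Since $\nabla\log\tilde h(z)=(\bar\psi-z)/\sigma^2$,

$$v=\nabla V_\sigma-r,\qquad r(\psi)=\sigma^{-2}\,\mathbb E[\psi_0-\bar\psi\mid\psi_0=\psi].\tag{10}$$

Orthogonality of conditional expectations gives

$$\mathbb E_\mu r=0,\qquad \mathbb E_\mu[\psi\cdot r]=Q/\sigma^2,\qquad \bar J=(d\sigma^2-Q)/\sigma^4.\tag{11}$$

We also have

$$w_k\propto e^{a_k\cdot\xi-|a_k|^2/2}\quad\text{with } a_k=\frac{\psi_k-\psi_0}\sigma,\qquad \mathbb E[w_0^{-1}\mid\psi_0,\dots,\psi_K]=N.\tag{12}$$

***Proof of Equation (2).*** Differentiate $G=\mathbb E\,\ell(\psi_0+\sigma\xi)$ in a direction $(\delta T,\delta\sigma)$. The variation of $\tilde h$ at a fixed argument contributes $\mathbb E\int\delta\tilde h=0$. What remains is $\mathbb E[\nabla\ell(z)\cdot(\delta T(\epsilon_0)+\xi\,\delta\sigma)]$, where $\psi_0=T(\epsilon_0)$. Gaussian integration by parts gives $\mathbb E[\xi\cdot\nabla\ell(z)]=\sigma\mathbb E\Delta\ell(z)$. Finally, $\int\tilde h\,\Delta\log\tilde h=-J(\tilde h)$. ∎

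***Proof of Lemma 1.*** The function $V_\sigma(\psi)$ is smooth. By (12), the derivatives of $w_k$ in $(\psi_0,\dots,\psi_K,\sigma)$ are locally bounded by polynomials in $|\xi|$. For fixed $K$, the right side of (3) is therefore locally Lipschitz on $L^\infty\times(0,\infty)$. A schedule has finitely many jumps on bounded intervals, so there is a unique maximal solution. Between jumps $\dot G_t=-\mathcal E_t$, and at jumps $G_t$ does not increase. Since $G_t\ge0$, we get $\int\mathcal E_t\,dt\le G_0$.

*Variance.* Integrating (4) along rays gives $V\ge2a|z|-C$ for some $a>0$. The Donsker–Varadhan inequality and (1) yield

$$a\,\mathbb E|z|\le G_0+\log\mathbb E_pe^{a|z|}<\infty .$$

By symmetry of $\xi$, $\sigma\mathbb E|\xi|\le\mathbb E|z|$, so $\sigma_t\le C$. Since $\tilde h\ge q_0/N$ and $V$ is bounded below, $G_0\ge G_t\ge-\log N_t-d\log\sigma_t-C$. This is the lower bound on $\sigma_t$.

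*Support.* Gaussian integration by parts, (4) and the bound on $\sigma$ give

$$\psi\cdot\nabla V_\sigma(\psi)=\mathbb E\big[(W-\sigma^2\Delta V)(\psi+\sigma\xi)\big]\ge\tfrac12\mathbb EW(\psi+\sigma\xi)-C.\tag{13}$$

The right side is at least $a'|\psi|-C$ for some $a'>0$. In the light-tailed case it is at least $b|\psi|^2-C_b$ for every $b>0$.

Let $R_t=\|T_t\|_\infty$. On the support, $|r|\le2R_t/\sigma_t^2$, so each trajectory satisfies

$$\tfrac12\tfrac d{dt}|\psi|^2\le-\psi\cdot\nabla V_\sigma(\psi)+2R_t^2/\sigma_t^2 .$$

Grönwall's inequality rules out blow-up, so the solution is global. If $p$ is light-tailed and $\inf_t\sigma_t>0$, take $b=4/\inf_t\sigma_t^2$. Then $\frac d{dt}|\psi|^2\le-2b|\psi|^2+2C_b+bR_t^2$. Hence

$$\sup_{s\le t}R_s^2\le\max\Big\{R_0^2,\ C_b/b+\tfrac12\sup_{s\le t}R_s^2\Big\},$$

which bounds $R_t$ uniformly.

*Exponential moment.* For $0<\kappa\le1$, let $\phi(\psi)=\exp\sqrt{1+\kappa^2|\psi|^2}$. Then $\log\phi$ is $\kappa$-Lipschitz and $0\preceq\nabla^2\phi\preceq2\kappa^2\phi I$. By (13),

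$$\nabla\phi\cdot\nabla V_\sigma\ge\tfrac12a'\kappa\,\phi-C_\kappa .$$

Draw $\psi'$ from the sample with probabilities $w_k$, and put $\xi'=(z-\psi')/\sigma$. The pairs $(\psi_0,\xi)$ and $(\psi',\xi')$ are exchangeable, so

$$\mathbb E_\mu[\nabla\phi\cdot r]=\frac1{2\sigma^2}\mathbb E\big[(\nabla\phi(\psi_0)-\nabla\phi(\psi'))\cdot(\psi_0-\psi')\big].$$

The integrand is nonnegative and symmetric. At the cost of a factor two we may restrict it to the event $|\xi'|\le|\xi|$, on which $|\psi_0-\psi'|\le2\sigma|\xi|$. Since $\psi_0$ and $\xi$ are independent,

$$\mathbb E_\mu[\nabla\phi\cdot r]\le8\kappa^2\,\mathbb E\big[|\xi|^2e^{2\sigma|\xi|}\big]\,\mathbb E_\mu\phi .$$

For small $\kappa$ it follows that $\frac d{dt}\mathbb E_{\mu_t}\phi\le-\frac14a'\kappa\,\mathbb E_{\mu_t}\phi+C_\kappa$. Thus $\mathbb E_{\mu_t}\phi$ is bounded. ∎

In particular, every polynomially bounded function is uniformly integrable under $\{\mu_t\}$ and under $\{h_t\}$.

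***Proof of Proposition 1.*** The field $v_t$ is smooth in $\psi$, and its flow is a diffeomorphism on a neighborhood of the support of $\mu_0$. Change of variables and Liouville's formula give

$$H(\mu_t)=H(\mu_0)-\int_0^t\mathbb E_{\mu_s}[\operatorname{div}v_s]\,ds .$$

In (2), $\psi_0$ enters both through the argument $z$ and through the component $q_0$ of $\tilde h$. The first dependence contributes $\mathbb E\Delta\ell(z)$ to the mean divergence.

For the second, at fixed $z$ we have $\nabla_{\psi_0}\ell=w_0(z-\psi_0)/\sigma^2$. Gaussian integration by parts shows that its contribution is

$$\mathbb E[\operatorname{div}_z\nabla_{\psi_0}\ell]=\sigma^{-1}\mathbb E[\xi\cdot\nabla_{\psi_0}\ell]=\sigma^{-2}\mathbb E[w_0|\xi|^2]=D .$$

By (2) and (3), $\mathbb E\Delta\ell(z)=-\rho^{-1}\frac d{dt}\log\sigma_t$. This proves (7).

By Cauchy–Schwarz and (12), $\mathbb E[w_0\xi_i^2]\ge(\mathbb E|\xi_i|)^2/N=2/(\pi N)$. Summing over $i$ gives the lower bound in (8).

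For the upper bound, the event $|\psi_0|>R$ contributes at most $d\,\mu(|\psi|>R)$. Set

$$\Phi(z)=\sup_{|\psi|\le R}q(z\,|\,\psi)\,|z-\psi|^2/\sigma^2 ,$$

so that $\int\Phi\le C_d(1+R/\sigma)^d$. The complementary event contributes at most

$$\int\Phi(z)\,\mathbb E\frac{q_0(z)}{\sum_kq_k(z)}\,dz=\frac1N\int\Phi .\qquad∎$$

***Proof of Corollary 1.*** The first claim follows from (7) and (8). For the second, $K_t$ is eventually constant and $\inf_t\sigma_t>0$. Suppose $h_t\to p$ weakly. Choose times tending to infinity along which $\mathcal E_t\to0$ and $(\mu_t,\sigma_t)$ converges to some $(\mu,\sigma)$.

The limit has marginal $p$. By (11) and uniform integrability, it also has $\partial_\sigma G=0$. Thus $\bar J=\mathbb E_p\Delta V=\mathbb E_p|\nabla V|^2$, and

$$\mathbb E\int\tilde h\,|\nabla\log(\tilde h/p)|^2=\bar J-2\,\mathbb E_p\Delta V+\mathbb E_p|\nabla V|^2=0 .$$

Hence $\tilde h=p$ almost surely. Its mean $N^{-1}\sum_k\psi_k$ is then deterministic, so $\mu$ is a point mass and $p$ is an isotropic Gaussian. ∎

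***Proof of Proposition 2.*** Put $\lambda=K/N$, $m=\mathbb E\psi$, $y=\psi-m$ and $S=\mathbb E|y|^2$. The sample mean $\hat m$ satisfies $\mathbb E|\psi_0-\hat m|^2=\lambda S$. Comparing $\bar\psi$ with the estimators $\hat m+b(z-\hat m)$ gives

$$Q\le\min_b\big\{(1-b)^2\lambda S+b^2d\sigma^2\big\}=\frac{\lambda S\,d\sigma^2}{\lambda S+d\sigma^2}.$$

By (11), this is equivalent to $Q/\sigma^2\le\lambda S\bar J/d$. Strong convexity and (2) now give

$$\tfrac12\dot S\le S\big(-\alpha+\lambda\bar J/d\big),\qquad \bar J\le d\beta+\rho^{-1}\tfrac d{dt}\log\sigma .$$

Therefore

$$S_t\le S_0\,(\sigma_t/\sigma_0)^{2\lambda/(\rho d)}e^{-2(\alpha-\lambda\beta)t}\longrightarrow0 .$$

By Lemma 1, $\sigma_t$ stays in a compact subset of $(0,\infty)$. We have

$$\dot m=-\mathbb E\nabla V_\sigma(\psi),\qquad \partial_\sigma G=\mathbb E[\xi\cdot\nabla V(z)]-d/\sigma+Q/\sigma^3 .$$

Since $\nabla V$ is Lipschitz and $Q\le S$,

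$$\dot m=-\nabla_mg+O(\sqrt S),\qquad \dot\sigma=-\rho\,\partial_\sigma g+O(\sqrt S).$$

The function $g$ is strongly convex, so $(m_t,\sigma_t)$ converges to its minimizer $(m_*,\sigma_*)$. There, $\sigma_*^{-2}=\Delta V_{\sigma_*}(m_*)/d\le\beta$.

It remains to control every trajectory. Jensen's inequality and (12) give $\mathbb E[1-w_0\mid\psi_0]\le\lambda$. Also

$$\psi_0-\bar\psi=(1-w_0)y_0-\sum_{k\ge1}w_ky_k ,$$

and the norm of the last sum has conditional mean at most $K\sqrt S$. Uniformly over trajectories,

$$\tfrac12\tfrac d{dt}|y|^2\le-(\alpha-\lambda/\sigma_t^2)|y|^2+C\sqrt{S_t}\,|y| .$$

The coefficient $\alpha-\lambda/\sigma_t^2$ has a positive limit, so $\|y_t\|_\infty\to0$. ∎

***Proof of Proposition 3.*** (a) Keep $m$ and $y$ as above, and put

$$R=\|y\|_\infty,\qquad b=\big(|m-m_*|^2+(\sigma-\sigma_*)^2/\rho\big)^{1/2}.$$

Work in the region $R+b\le\delta_0$, with $\delta_0$ small. The constants below do not depend on $K$ or on the initialization.

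By (12), $|Nw_k-1|\le CRe^{C|\xi|}$. Replacing $w_k$ by $1/N$ in (10) gives

$$r(\psi)=\sigma^{-2}(1-1/N)\,y+O(R^2).$$

By (9) and Taylor's theorem,

$$\nabla V_\sigma(\psi)-\mathbb E\nabla V_\sigma(\psi)=\sigma_*^{-2}y+O(R(R+b)).$$

Subtracting,

$$v-\mathbb Ev=\frac{y}{N\sigma_*^2}+O(R(R+b)).\tag{14}$$

Since $\mathbb Ey=0$ and $Q\le R^2$, we also have

$$\dot m=-\nabla_mg+O(R^2),\qquad \dot\sigma=-\rho\,\partial_\sigma g+O(R^2).$$

Now $\dot y=-(v-\mathbb Ev)$, and $g$ is strongly convex near $(m_*,\sigma_*)$. Variation of constants and Grönwall's inequality give, for some $M,\gamma>0$,

$$R_t\le R_0\exp\Big(-\frac{\Lambda(t)}{\sigma_*^2}+M\int_0^t(R_s+b_s)\,ds\Big),\qquad b_t\le b_0e^{-\gamma t}+M\int_0^te^{-\gamma(t-s)}R_s^2\,ds.\tag{15}$$

Consider the maximal interval on which $R+b\le\delta_0$ and $M\int_0^t(R+b)\le\log2$. On it, $R_t\le2R_0e^{-\Lambda(t)/\sigma_*^2}$, and hence

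$$\int R\le2R_0\Theta,\qquad \max\Big\{\sup b,\ \gamma\int b\Big\}\le b_0+4MR_0^2\Theta .$$

For small $R_0+b_0$, both defining inequalities hold with room to spare. The interval is therefore $[0,\infty)$. As $\Theta<\infty$ forces $\Lambda(t)\to\infty$, (15) gives $R_t\to0$ and $b_t\to0$.

(b) Here $y=B\varphi_\theta$, so $R\le C\|B\|_F$. The equations for $m$ and $\sigma$ are unchanged. Near $\theta_0$, the feature covariance satisfies $\Gamma_\theta\succeq\gamma_0I$ for some $\gamma_0>0$. The features and their $\theta$-derivatives are centered, so (14) gives

$$\dot B=-\mathbb E[v\varphi_\theta^\top]=-\frac{B\Gamma_\theta}{N\sigma_*^2}+O\big(\|B\|_F(\|B\|_F+b)\big),\qquad \dot\theta=O(\|B\|_F^2).$$

Thus (15) holds with $\|B\|_F$ in place of $R$ and $\gamma_0\Lambda$ in place of $\Lambda$. If $K_t=o(t)$, then $\Lambda(t)/\log t\to\infty$, so the corresponding integral $\Theta$ is finite. Repeat the argument of (a), adding the requirement that $\theta$ stay near $\theta_0$. This requirement is preserved because $\theta$ moves by $O(\Theta\|B_0\|_F^2)$ in total. ∎

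The next lemma reduces the convergence claims to weak convergence along one sequence of times. A subscript $n$ denotes evaluation at $t_n$.

**Lemma 2.** *Let $p$ be regular. Suppose $t_n\to\infty$, $N_n\to\infty$, $\sup_n\bar J_n<\infty$ and $h_n\to p$ weakly. Then $G_t\to0$.*

*Proof.* We have $G_n=\mathbb E_{h_n}V-\mathbb EH(\tilde h_n)$. By uniform integrability, $\mathbb E_{h_n}V\to\mathbb E_pV=H(p)$.

Fix $s>0$, and write $f^s=f*\mathcal N(0,sI)$. De Bruijn's identity $\frac d{ds}H(f^s)=\frac12J(f^s)$ and the inequality $J(f^s)\le J(f)$ (Stam, 1959) give

$$\mathbb EH(\tilde h_n)\ge\mathbb EH(\tilde h_n^s)-s\bar J_n/2 .$$

For each $z$, the value $\tilde h_n^s(z)$ is an average of $N_n$ independent variables bounded by $M_s=(2\pi s)^{-d/2}$. Its mean tends to $p^s(z)$, so it converges to $p^s(z)$ in probability. The function $x\log(M_s/x)$ is continuous and nonnegative on $[0,M_s]$. Fatou's lemma therefore gives

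$$\liminf_n\mathbb EH(\tilde h_n^s)\ge H(p^s)\ge H(p).$$

Hence $\limsup_nG_n\le s\sup_n\bar J_n/2$. Let $s\to0$ and use the monotonicity of $G_t$. ∎

***Proof of Proposition 4.*** Choose $s_n\to\infty$ with $\sigma_{s_n}=\min_{t\le s_n}\sigma_t\to0$. By Lemma 1, $N_t\to\infty$, and $\mathbb E\Delta V(z)\le M$ for some $M>0$. Hence

$$\tfrac d{dt}\log\sigma_t\ge\rho(\bar J_t-M).$$

On $[s_n-1,s_n]$ this implies $\sigma_t\le e^{\rho M}\sigma_{s_n}$. Because $\sigma_{s_n}\le\sigma_{s_n-1}$, it also implies $\int_{s_n-1}^{s_n}\bar J_t\,dt\le M$. The integral of $\mathcal E_t$ over these intervals tends to zero. By Markov's inequality, we can choose $t_n$ in them with

$$\sigma_n\to0,\qquad \mathcal E_n\to0,\qquad \bar J_n\le3M .$$

For $f\in C_c^1(\mathbb R^d;\mathbb R^d)$, integration by parts gives

$$\mathbb E_h[f\cdot\nabla V-\operatorname{div}f]=\mathbb E[f(z)\cdot\nabla\ell(z)]=\mathbb E_\mu[f\cdot v]+\mathbb E\big[(f(z)-f(\psi_0))\cdot\nabla\ell(z)\big].$$

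At time $t_n$, the first term on the right is $O(\sqrt{\mathcal E_n})$. The second is $O(\sigma_n)$, because $\mathbb E|\nabla\ell|^2\le2\bar J_n+2\mathbb E|\nabla V|^2$ is bounded.

The sequence $h_n$ is tight, and every weak limit $\nu$ thus satisfies $\int(f\cdot\nabla V-\operatorname{div}f)\,d\nu=0$. Taking $f=e^Vf_0$ with $f_0$ smooth and compactly supported shows that $e^V\nu$ has zero distributional gradient. Hence $\nu=p$, and Lemma 2 applies. ∎

***Proof of Proposition 5.*** By Proposition 4, $\inf_t\sigma_t>0$. Suppose the limit inferior in the statement is zero. We show that $G_t\to0$, contrary to the hypothesis.

*Step 1: choice of times.* Take $\tau_n\to\infty$ with $\int_0^{\tau_n}D=o(\log\tau_n)$. Choose $t_n\in[\tau_n/2,\tau_n]$ with $\mathcal E_n\le2G_0/t_n$. By (7),

$$H(\mu_n)\ge-o(\log t_n).\tag{16}$$

By (8), $\Lambda(t_n)=o(\log t_n)$. The schedule is nondecreasing, so $N_n\ge t_n/\Lambda(t_n)\ge\sqrt{t_n}$ for large $n$.

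*Step 2: comparison with the exact ELBO.* Define

$$F(\psi)=\int q(z\,|\,\psi)\log\frac{h(z)}{p(z)}\,dz,\qquad Y_k=\nabla q_k-q_k\nabla\log h .$$

For each $z$, the vectors $Y_k(z)$ are independent and centered. By Jensen's inequality,

$$\mathbb E_\mu|v-\nabla F|\le\mathbb E\int\tilde h\,|\nabla\log\tilde h-\nabla\log h|=\int\mathbb E\Big|\frac1N\sum_kY_k(z)\Big|\,dz .$$

Since $\nabla\log h$ is the $q_0$-weighted mean of $\nabla\log q_0$,

$$\mathbb E|Y_0(z)|^2\le(2\pi\sigma^2)^{-d/2}\,\mathbb E\big[q_0|\nabla\log q_0|^2(z)\big]\le C .$$

The region $|z|\le R$ therefore contributes at most $CR^dN^{-1/2}$. Also $\mathbb E|Y_0|\le2\mathbb E|\nabla q_0|$, so its complement contributes at most $2\sigma^{-1}\mathbb E[|\xi|\mathbf 1_{|z|>R}]\le C/R$. Take $R=N^{1/(2d+2)}$. Together with Step 1, this gives

$$\mathbb E_{\mu_n}|\nabla F_n|\le Ct_n^{-\gamma},\qquad \gamma=\frac1{4d+4}.\tag{17}$$

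*Step 3: an analytic limit.* Pass to a subsequence along which $\mu_n$ converges weakly and $\sigma_n$ converges to a positive limit. Then $h_n$ converges pointwise to a density $h_\infty$, and $|\log h_n(z)|\le C(1+|z|^2)$. By dominated convergence, $F_n$ and all its derivatives converge locally uniformly to $F_\infty$ and its derivatives. Here $F_\infty$ is a Gaussian convolution of the polynomially bounded function $\log(h_\infty/p)$, and so is real analytic.

Suppose $h_\infty\ne p$. Gaussian convolution is injective on polynomially bounded continuous functions, so $F_\infty$ is not constant.

*Step 4: small gradients occupy little volume.* We use the one-dimensional sublevel estimate (Carbery et al., 1999): if $j\ge1$ and a smooth function $f$ satisfies $|f^{(j)}|\ge c>0$ on an interval, then $\{|f|\le\delta\}$ has length at most $C_j(\delta/c)^{1/j}$ in that interval.

Fix a closed ball $\mathcal B$ with $\mu_n(\mathcal B)\ge3/4$ for all $n$. Since $F_\infty$ is analytic and nonconstant, at each point of $\mathcal B$ there are a unit vector $u$ and an integer $j\ge0$ with $\partial_u^{j+1}F_\infty\ne0$. On a small cube around that point, with an edge parallel to $u$, we have $|\partial_u^{j+1}F_n|\ge c$ for large $n$.

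If $j=0$, the set $\{|\nabla F_n|\le\delta\}$ misses the cube for small $\delta$. Otherwise, apply the sublevel estimate to $\partial_uF_n$ along lines parallel to $u$. By Fubini's theorem, the set has volume at most $C\delta^{1/j}$ in the cube. A finite cover of $\mathcal B$ yields $\eta>0$ such that, for all large $n$ and small $\delta$,

$$\operatorname{vol}\{\psi\in\mathcal B:|\nabla F_n(\psi)|\le\delta\}\le C\delta^\eta .\tag{18}$$

*Step 5: contradiction.* By (17), Markov's inequality and (18), there are sets $E_n$ with

$$\mu_n(E_n)\ge\tfrac12,\qquad 0<\operatorname{vol}(E_n)\le Ct_n^{-\gamma\eta}.$$

Let $\nu_n$ be the equal mixture of the uniform density on $E_n$ and the standard Gaussian density. For large $n$, Gibbs' inequality and the bounded second moments give

$$H(\mu_n)\le-\mathbb E_{\mu_n}\log\nu_n\le\tfrac12\log\operatorname{vol}(E_n)+C\le-\tfrac{\gamma\eta}2\log t_n+C .$$

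This contradicts (16), so $h_\infty=p$. By (11), $\bar J_n\le d/\sigma_n^2$ is bounded, and Lemma 2 gives $G_t\to0$. ∎

***Proof of Corollary 2.*** Write $V^A(y)=V(Ay)-\log|\det A|$. Then

$$y\cdot\nabla V^A(y)=W(Ay),\qquad \nabla^2V^A(y)=A^\top\nabla^2V(Ay)A .$$

Thus the growth conditions, and the light-tail condition when assumed, hold uniformly over the compact set of matrices. The condition on $\dot A_t$ gives $\dot G_t\le-\mathcal E_t$, which is all that Lemma 1 requires.

The proof of Proposition 1 differentiates the potential only in space, so it is unchanged. In the proofs of Propositions 4 and 5, pass to a further subsequence with $A_{t_n}\to A$. Then $V^{A_{t_n}}\to V^A$ locally in $C^2$, with a common polynomial bound. Every limit in those proofs and in Lemma 2 therefore holds with $e^{-V^A}$ in place of $p$. This gives $G_t\to0$, and the conclusion follows because KL divergence is invariant under invertible linear maps. ∎
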